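\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\SSO}{\mathcal{SSO}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\hfill$\square$}

\title{The Nearest Shift Orthogonal Function\\ via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula of Barekat, Lai, Yin, Osher, Caflisch and Ozoli\c{n}\v{s} for a shift orthogonal function nearest to a given $L^2$ function on a bounded periodic domain. Feasibility follows from a geometric sum, and optimality from Bessel's inequality applied to eigenvectors of the shifts. The Fourier description of the constraint set, on which the original proof rests, is not used; it comes out as a consequence. The argument covers every dimension, finite and infinite expansions, and inputs whose nearest point is not unique.
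\end{abstract}

\section{Introduction}

Let $\Omega$ be the box $[0,L_1]\times\cdots\times[0,L_d]$ with opposite faces identified. Choose units in which the prescribed shift along each axis has length one, so that the $L_k$ are positive integers. The shifts then form the group
\[
G=\mathbb{Z}_{L_1}\times\cdots\times\mathbb{Z}_{L_d},\qquad |G|=L=L_1\cdots L_d .
\]
A function $f\in L^2(\Omega)$ is \emph{shift orthogonal} if its $L$ translates $f(\cdot-s)$, $s\in G$, are orthonormal. Computing compressed plane waves (CPWs) \cite{CPW} leads to the problem of finding a shift orthogonal function nearest to a given $g\in L^2(\Omega)$. Barekat et al.\ \cite[Lemma 2.4]{Source} solved it in three steps: take the discrete Fourier transform of $g$ in the shift index, normalize the vector found at each frequency, and transform back.

The contribution of this paper is a simpler proof of that result. The idea fits in a few lines. Write $g$ as a combination, with nonnegative weights, of $L$ unit eigenvectors of the shifts, one for each frequency. An eigenvector has the same overlap, in modulus, with all $L$ translates of a function $f$. If these translates are orthonormal, Bessel's inequality bounds that overlap by $1/\sqrt L$. Replacing every weight by $1/\sqrt L$ produces a shift orthogonal function that attains all $L$ bounds at once, and is therefore nearest to $g$.

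Earlier arguments are of two kinds. The first kind begins by determining the whole constraint set. In \cite{Source} this is done by diagonalizing infinite block circulant matrices. The same authors give a shorter version in plane wave coordinates in \cite{Wannier}, using the criterion for orthonormal translates from wavelet theory \cite{Mallat}. It is the simplest earlier proof that we know, and its steps are:
\begin{enumerate}
\item compute the Fourier transform of the sampled autocorrelation of an arbitrary function;
\item deduce that the constraint set is a product of spheres;
\item split the distance over the frequencies by Parseval's identity;
\item solve a nearest point problem on each sphere.
\end{enumerate}
Janssen and Strohmer \cite[equations (12)--(17)]{JS} had used this pattern for Gabor systems at critical density. The second kind treats the problem as a case of L\"owdin orthogonalization or best tight frame approximation \cite{AEG,JS,Han}, and works with singular value decompositions or fractional powers of an operator.

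The proof below replaces steps 1--4 by a check on one explicit vector and one use of Bessel's inequality. It factorizes no operator. The description in step 2 then follows by projecting a feasible point onto itself.

The results are known and the tools are classical; only the shorter route is offered as new. Testing an orthonormal family against an exponential by Bessel's inequality is the device of Li and Yau \cite{LY} for eigenvalue sums. Bounding an overlap term by term against nonnegative weights is familiar from the singular value proof that the polar factor is optimal; see \cite[equation (61)]{JS}.

The paper is arranged as follows. Section \ref{sec:theory} states and proves the projection formula and the two accompanying criteria of \cite{Source}. Section \ref{sec:algorithm} verifies the cost of the algorithm and that it preserves real inputs. Section \ref{sec:cpw} adds the linear constraints needed for higher CPWs, and section \ref{sec:conclusion} concludes. Appendix \ref{sec:variational} applies the same inequality to the variational theorem of \cite{Source}.

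\section{Shift Orthogonal Functions and the $\B$-Transform}\label{sec:theory}

This section contains the whole proof. Inner products are conjugate linear in the first argument, and the indices $j,\ell,s,t$ run over $G$.

Let $H\ne\{0\}$ be a complex Hilbert space. On the space $H^G$ of maps $v:G\to H$, define
\[
\langle u,v\rangle=\sum_\ell\langle u(\ell),v(\ell)\rangle,\qquad (S_sv)(\ell)=v(\ell-s).
\]
Since $\langle S_tu,S_sv\rangle=\langle u,S_{s-t}v\rangle$, the vectors whose shifts are orthonormal make up the set
\[
\SSO=\{v\in H^G:\langle v,S_sv\rangle=\delta_{s0}\text{ for all }s\}.
\]
Denote by $\Proj(b)$ the set of minimizers of $\|b-v\|$ over $v\in\SSO$.

In \cite{Source}, functions are expanded in Shift Orthogonal Basis Functions (SOBFs), which form an orthonormal basis $\xi^m(\cdot-\ell)$, $m\in I$, $\ell\in G$, of $L^2(\Omega)$. Collect the coefficients with shift index $\ell$ into a vector $v(\ell)\in H=\ell^2(I)$. This identifies $L^2(\Omega)$ isometrically with $H^G$ and translation by $s$ with $S_s$. Shift orthogonal functions thus correspond to $\SSO$, and nearest points to nearest points. Keeping only $N$ values of the depth index $m$ gives $H=\mathbb{C}^N$.

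Put $\chi_j(s)=\exp\big(2\pi i\sum_{k=1}^d j_ks_k/L_k\big)$. Summing a geometric series in each coordinate gives
\begin{equation}\label{eq:geometric}
\frac1L\sum_j\chi_j(s)=\delta_{s0}.
\end{equation}
Hence the following two maps on $H^G$, the $\B$-transform of \cite{Source} and its inverse, undo each other:
\begin{equation}\label{eq:B}
\B v(j)=\sum_\ell\chi_j(\ell)\,v(\ell),\qquad
\B^{-1}p(\ell)=\frac1L\sum_j\overline{\chi_j(\ell)}\,p(j).
\end{equation}
Fix a unit vector $e\in H$. Let $\Theta p(j)=p(j)/\|p(j)\|$ if $p(j)\neq0$, and $\Theta p(j)=e$ otherwise.

The first theorem is the main result, \cite[Lemma 2.4]{Source}. The other two recover \cite[Theorems 2.2 and 2.3]{Source} and the list of all minimizers in \cite[Remark 2.5]{Source}.

\begin{theorem}\label{thm:main}
Let $b\in H^G$. Write $\B b(j)=r_j\,q(j)$ with $r_j\ge0$ and $\|q(j)\|=1$, the unit vector $q(j)$ being arbitrary when $r_j=0$. Then $h=\B^{-1}q$ belongs to $\Proj(b)$. In particular,
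\[
\B^{-1}\Theta\B b\in\Proj(b).
\]
\end{theorem}

\begin{theorem}\label{thm:criterion}
A vector $v\in H^G$ lies in $\SSO$ if and only if $\|\B v(j)\|=1$ for all $j$. Moreover, every element of $\Proj(b)$ is one of the vectors $h$ of theorem \ref{thm:main}.
\end{theorem}

\begin{theorem}\label{thm:perp}
For $a,b\in H^G$, all shifts of $a$ are orthogonal to all shifts of $b$ if and only if $\langle\B b(j),\B a(j)\rangle=0$ for all $j$.
\end{theorem}

\noindent\textbf{Proof of theorem \ref{thm:main}:}
Define $u_j\in H^G$ by $u_j(\ell)=\overline{\chi_j(\ell)}\,q(j)$. Then $\|u_j\|^2=L$, and the formula for $\B^{-1}$ reads
\begin{equation}\label{eq:expansion}
b=\frac1L\sum_jr_ju_j,\qquad h=\frac1L\sum_ju_j .
\end{equation}
For any $v\in H^G$,
\begin{equation}\label{eq:overlap}
\langle u_j,S_sv\rangle=\sum_\ell\chi_j(\ell)\langle q(j),v(\ell-s)\rangle
=\chi_j(s)\,\langle q(j),\B v(j)\rangle .
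\end{equation}
In particular $\langle u_j,S_sh\rangle=\chi_j(s)$. Averaging over $j$ and using \eqref{eq:geometric} gives $\langle h,S_sh\rangle=\delta_{s0}$, so $h\in\SSO$.

Now let $v\in\SSO$. The modulus of \eqref{eq:overlap} does not depend on $s$, so Bessel's inequality for the orthonormal vectors $S_sv$ gives
\[
L\,|\langle u_j,v\rangle|^2=\sum_s|\langle u_j,S_sv\rangle|^2\le\|u_j\|^2=L .
\]
Thus $|\langle u_j,v\rangle|\le1=\langle u_j,h\rangle$. As $\|v\|=\|h\|=1$,
\begin{equation}\label{eq:gap}
\|b-v\|^2-\|b-h\|^2=2\re\langle b,h-v\rangle
=\frac2L\sum_jr_j\big(1-\re\langle u_j,v\rangle\big)\ge0,
\end{equation}
and so $h\in\Proj(b)$. \qed

\medskip
\noindent\textbf{Proof of theorem \ref{thm:criterion}:}
Apply theorem \ref{thm:main} with $b=v$. A vector lies in $\SSO$ exactly when it equals its nearest point $h$. By \eqref{eq:B}, $v=h$ means $r_jq(j)=q(j)$ for all $j$, that is, $r_j=1$ for all $j$. This is the first assertion.

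Next let $b$ be arbitrary and $v\in\Proj(b)$. Every term of the sum in \eqref{eq:gap} vanishes, so by \eqref{eq:overlap} we have $\re\langle q(j),\B v(j)\rangle=1$ whenever $r_j>0$. Both vectors have norm one, so they are equal for these $j$. Hence $\B b(j)=r_j\,\B v(j)$ for all $j$, and $\B v$ is an admissible choice of $q$. \qed

\medskip
\noindent\textbf{Proof of theorem \ref{thm:perp}:}
This is the usual correlation argument. By \eqref{eq:expansion} and \eqref{eq:overlap},
\[
\langle S_tb,S_{t+s}a\rangle=\langle b,S_sa\rangle=\frac1L\sum_j\chi_j(s)\,\langle\B b(j),\B a(j)\rangle ,
\]
and the matrix $(\chi_j(s))_{s,j}$ is invertible by \eqref{eq:geometric}. \qed

\begin{remark}
The proof uses that $G$ is finite, which is the setting of \cite{Source}. Lattice translations of $L^2(\mathbb{R}^d)$ have no eigenvectors, and no claim is made about that case.
\end{remark}

\section{The Fast Projection Algorithm}\label{sec:algorithm}

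In computations $H=\mathbb{C}^N$, and the input $b$ is an array of $M=NL$ numbers. Take $e=(1,\ldots,1)/\sqrt N$. By theorem \ref{thm:main}, the following procedure returns an element of $\Proj(b)$ in any dimension $d$. For $d\le3$ it is \cite[Algorithms 1--3]{Source}.
\begin{enumerate}
\item Compute $p=\B b$, by one discrete Fourier transform on $G$ for each depth index.
\item Compute $q=\Theta p$, by one normalization in $\mathbb{C}^N$ for each $j$.
\item Return $h=\B^{-1}q$, again by one transform for each depth index.
\end{enumerate}

\subsection{Cost and Real Valued Inputs}

A discrete Fourier transform of any length $n\ge2$ can be evaluated in $O(n\log n)$ arithmetic operations \cite{Bluestein}. Applying this along each axis, steps 1 and 3 cost $O(M\log L)$ when $L\ge2$. Step 2 costs $O(M)$ operations, including $L$ square roots. The total is $O(M+M\log L)$, hence $O(M\log M)$. Within each step the tasks are independent and can run in parallel.

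Suppose that $H$ is $\mathbb{C}^N$ or $\ell^2(I)$, and that $b$ and $e$ are real. Then $p(-j)=\overline{p(j)}$, and so $q(-j)=\overline{q(j)}$, also where $p(j)=0$. Conjugating the sum for $\B^{-1}q$ in \eqref{eq:B} therefore only exchanges the terms $j$ and $-j$. Thus the output is real.

\section{Application to Higher CPWs}\label{sec:cpw}

A higher CPW must also be orthogonal to every shift of the modes already found \cite[section 5]{Source}. Given $a^1,\ldots,a^n\in H^G$, set
\[
V=\{S_sa^m:s\in G,\ 1\le m\le n\}^\perp,\qquad
H_j=\{\B a^1(j),\ldots,\B a^n(j)\}^\perp\subset H .
\]

\begin{theorem}
If some $H_j$ is $\{0\}$, then $\SSO\cap V$ is empty. Otherwise, given $b\in H^G$, let $z(j)$ be the orthogonal projection of $\B b(j)$ onto $H_j$, and choose unit vectors $q(j)\in H_j$ with $z(j)=\|z(j)\|\,q(j)$. Then $\B^{-1}q$ is a point of $\SSO\cap V$ nearest to $b$.
\end{theorem}

\noindent\textbf{Proof:}
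By theorem \ref{thm:perp}, $v\in V$ if and only if $\B v(j)\in H_j$ for all $j$. The first assertion now follows from theorem \ref{thm:criterion}. For the second, put $b'=\B^{-1}z\in V$. Theorem \ref{thm:perp} gives $b-b'\perp V$, so
\[
\|b-v\|^2=\|b-b'\|^2+\|b'-v\|^2\qquad(v\in V).
\]
By theorem \ref{thm:main}, $\B^{-1}q$ minimizes $\|b'-v\|$ over all of $\SSO$, and it lies in $V$. \qed

\medskip
If the $nL$ vectors $S_sa^m$ are orthonormal, then so are $\B a^1(j),\ldots,\B a^n(j)$ for each $j$, by theorems \ref{thm:criterion} and \ref{thm:perp}. In that case
\[
z(j)=\B b(j)-\sum_{m=1}^n\langle\B a^m(j),\B b(j)\rangle\,\B a^m(j),
\]
which is the formula used in \cite{Source}.

\section{Conclusion}\label{sec:conclusion}

On a bounded periodic domain, a nearest shift orthogonal function is found by giving equal weight to the eigenvector components of the input. Bessel's inequality shows that no competitor has a larger overlap with any of these components. This proves the projection formula without first describing the constraint set.

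\appendix

\section{Variational Property of Shift Orthogonal Plane Waves}\label{sec:variational}

Bessel's inequality also replaces the linear programming duality in the proof of \cite[Theorem A.1]{Source}. The method is that of \cite{LY}: bound the mass at each frequency, then fill the lowest frequencies first. Nothing above depends on this appendix.

Let $d=1$ and let $L$ be even. For $n\in\mathbb{Z}$ put $\phi_n(x)=L^{-1/2}e^{2\pi inx/L}$ and $\lambda_n=2(\pi n/L)^2$. The kinetic energy of $\psi\in L^2(\Omega)$ is
\[
\mathcal{J}(\psi)=\sum_n\lambda_n|\langle\phi_n,\psi\rangle|^2\in[0,\infty].
\]
Let $c_0=0$. For $k\ge1$, let $c_k(n)$ be $1/L$, $1/(2L)$ or $0$ according as $|n|$ is less than, equal to or greater than $kL/2$, and put $\mu_k=c_k-c_{k-1}$. The shift orthogonal plane waves of \cite{Source} are
\[
\theta^k=\sum_n(i\sgn n)^{k-1}\sqrt{\mu_k(n)}\,\phi_n ,
\]
where the phase factor is $1$ for $k=1$.

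\begin{theorem}
For each $k\ge1$, $\theta^k$ minimizes $\mathcal{J}$ among the shift orthogonal functions that are orthogonal to all translates of $\theta^1,\ldots,\theta^{k-1}$ by elements of $G$.
\end{theorem}

\noindent\textbf{Proof:}
The sum of $c_k$ over any residue class modulo $L$ is $k/L$, so that of $\mu_k$ is $1/L$. By \eqref{eq:geometric},
\[
\langle\theta^k,\theta^k(\cdot-s)\rangle=\sum_n\mu_k(n)e^{-2\pi ins/L}=\delta_{s0}.
\]
Two distinct functions $\theta^k$ share frequencies only if they are consecutive. The shared frequencies $n=\pm kL/2$ contribute $\pm i(-1)^{ks}/(2L)$ to $\langle\theta^k,\theta^{k+1}(\cdot-s)\rangle$, and these cancel. So every $\theta^k$ is feasible.

Let $\psi$ be feasible at level $k$, and put $\nu(n)=|\langle\phi_n,\psi\rangle|^2$. The $kL$ translates of $\theta^1,\ldots,\theta^{k-1},\psi$ are orthonormal, and $\phi_n$ is a unit eigenvector of the translations. Bessel's inequality gives
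\[
L\big(c_{k-1}(n)+\nu(n)\big)\le1 .
\]
Hence $\nu(n)\le\mu_k(n)$ for $|n|<kL/2$, while $\nu(n)\ge0=\mu_k(n)$ for $|n|>kL/2$. Both $\nu$ and $\mu_k$ sum to one, so
\[
\mathcal{J}(\psi)-\mathcal{J}(\theta^k)=\sum_n(\lambda_n-\lambda_{kL/2})\big(\nu(n)-\mu_k(n)\big),
\]
and every term on the right is nonnegative. \qed

\begin{thebibliography}{9}

\bibitem{AEG} J.~G. Aiken, J.~A. Erdos and J.~A. Goldstein, \emph{On L\"owdin orthogonalization}, Internat. J. Quantum Chem. 18 (1980), 1101--1108.

\bibitem{Source} F. Barekat, R. Lai, K. Yin, S. Osher, R. Caflisch and V. Ozoli\c{n}\v{s}, \emph{Projection to the set of shift orthogonal functions}, arXiv:1402.5158 (2014).

\bibitem{Wannier} F. Barekat, K. Yin, R.~E. Caflisch, S.~J. Osher, R. Lai and V. Ozoli\c{n}\v{s}, \emph{Compressed Wannier modes found from an $L_1$ regularized energy functional}, arXiv:1403.6883 (2014).

\bibitem{Bluestein} L.~I. Bluestein, \emph{A linear filtering approach to the computation of discrete Fourier transform}, IEEE Trans. Audio Electroacoust. 18 (1970), 451--455.

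\bibitem{Han} D. Han, \emph{Approximations for Gabor and wavelet frames}, Trans. Amer. Math. Soc. 355 (2003), 3329--3342.

\bibitem{JS} A.~J.~E.~M. Janssen and T. Strohmer, \emph{Characterization and computation of canonical tight windows for Gabor frames}, J. Fourier Anal. Appl. 8 (2002), 1--28. Equation numbers refer to arXiv:math/0010245.

\bibitem{LY} P. Li and S.-T. Yau, \emph{On the Schr\"odinger equation and the eigenvalue problem}, Comm. Math. Phys. 88 (1983), 309--318.

\bibitem{Mallat} S. Mallat, \emph{A Wavelet Tour of Signal Processing}, Academic Press, 1999.

\bibitem{CPW} V. Ozoli\c{n}\v{s}, R. Lai, R. Caflisch and S. Osher, \emph{Compressed plane waves yield a compactly supported multiresolution basis for the Laplace operator}, Proc. Natl. Acad. Sci. USA 111 (2014), 1691--1696.

\end{thebibliography}

\end{document}
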